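\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Dichotomy for Linear versus Nonlinear Local Mode Dependent Decentralized $H_\infty$ Control of Markovian Jump Large-scale Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the mode processes for which linear controllers suffice in local mode dependent decentralized $H_\infty$ control under integral quadratic constraints. The global mode is a finite irreducible Markov chain, disturbances and uncertainties may be adapted to it, and controllers may know its initial value. If every local mode passes a finite test, linear local state feedback approaches the best level of any causal controller, even a centralized nonlinear one. If one local mode fails the test, the factor lost by linear controllers is unbounded over all plants. In that case there is also, for every $\varepsilon>0$, a system that nonlinear local state feedback robustly stabilizes against interconnections of gain one, while each linear local controller, whatever its order or memory, is destabilized by interconnections of gain $\varepsilon$. For chains with positive transition rates, the test is lumpability. A family of examples with four modes and four states exhibits an unbounded $H_\infty$ gap with static Lipschitz feedback.
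\end{abstract}

\section{Introduction}

A large-scale system whose components fail, recover or change operating point is often modelled as a family of Markovian jump linear subsystems, with couplings bounded by integral quadratic constraints (IQCs). The subsystem modes together form a Markov chain, the global mode. Decentralized controllers that receive the global mode are designed in~\cite{UP05,LUO07}. Since broadcasting this mode is costly, \cite{XUP09} introduced local mode dependent controllers, each of which sees only the state and the mode of its own subsystem. A local mode is in general not Markovian. Sufficient conditions based on rank constrained matrix inequalities were obtained for stabilization in~\cite{XUP09,Ma13}, and for $H_\infty$ control by Zhuansun and Xiong~\cite{ZX13}, whose problem is studied here.

All of these designs look for linear controllers. In $H_\infty$ theory this is normally no restriction. Nonlinear controllers do not improve the optimal level of a time-invariant plant~\cite{KP86}, or of a jump system with observed state and mode~\cite{PB95}. Savkin and Petersen proved that absolute stabilizability under structured IQCs by nonlinear control implies the same by linear control~\cite{SP95,PUS00}. The classical examples in which nonlinear state feedback wins involve unmeasured plant parameters~\cite{Pe85,BM99} or a different norm~\cite{St95}. For partially observed modes, the designs in~\cite{dV02,Og15,Pe26} are again linear, and adaptive laws are used when the active plant matrices are unknown~\cite{Gu26}. A local mode dependent controller, however, has no such matrices to identify. It knows those of its subsystem at every instant, and it measures the whole local state. What the global mode would add is a better forecast of the local mode. One might therefore expect linear controllers to be enough.

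We show that this expectation is correct exactly for a special class of chains. Call a local mode \emph{resolving} if its history and the initial global mode determine everything that the global mode says about its future. Definition~\ref{def:res} gives the finite test. We allow inputs adapted to the global mode and controllers that know the initial global mode. Theorem~\ref{thm:main} then gives the following alternative for every irreducible chain with at least two modes and at least two subsystems.
\begin{itemize}
\item If all local modes are resolving, then for every plant linear local state feedback has the same infimal robust $H_\infty$ level as arbitrary causal centralized control.
\item If one local mode is not resolving, then the ratio between the linear and the nonlinear local optimum is unbounded over plants. Moreover, some plants are robustly stabilizable by nonlinear local state feedback and by no linear local controller.
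\end{itemize}
The last statement holds within the uncertainty model of~\cite{ZX13}, and it applies to the chain in the numerical example of that paper. For such a chain, no refinement of linear synthesis can be necessary and sufficient for robust stabilizability, even with dynamic controllers and unlimited mode memory.

The mechanism is as follows. An input coming from another subsystem can be correlated with the future of the local mode, and can use this correlation to pump energy into an oscillation. In doing so it reveals its information, as an informed player does in a repeated game~\cite{AM95}. A nonlinear controller can multiply the revealed sign by a function of the phase of the oscillation and cancel most of the pumping. A linear controller cannot form this product. The main work is to build this situation on an arbitrary non-resolving chain, using a plant whose matrices depend only on the present local mode.

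Section II collects the facts needed about local modes. Section III formulates the problem, and Section IV proves the dichotomy. Section V gives an explicit example, and Section VI concludes.

\emph{Notation}: $|\cdot|$ is the Euclidean or induced matrix norm, and $\ii$ is the imaginary unit. A complex signal stands for a pair of real signals. For a random signal $f$ we write $\|f\|_t^2=\E\int_0^t|f|^2$ and $\|f\|=\|f\|_\infty$. The letter $c$ denotes finite constants that may change from line to line.

\section{Preliminaries}

Throughout, $\eta_t$ is a right-continuous irreducible Markov chain on $\mathcal M=\{1,\ldots,M\}$, $M\ge2$, with rate matrix $Q=(q_{\mu\nu})$ and natural filtration $\mathcal F_t$. The symbols $\Pr_\mu$ and $\E_\mu$ refer to $\eta_0=\mu$. An \emph{input} is a progressively measurable process $d$ with $\|d\|_t<\infty$ for all finite $t$. In this section $y_t=\psi(\eta_t)$ is one local mode, and $\mathcal Y_t$ is its natural filtration.

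\begin{definition}\label{def:res}
A partition of $\mathcal M$ is lumpable if, for any two classes $\mathcal C,\mathcal C'$, the sum $\sum_{\nu\in\mathcal C'}q_{\mu\nu}$ is the same for all $\mu\in\mathcal C$. The local mode $y$ is resolving if there is a lumpable partition such that
\begin{enumerate}
\item $\psi$ is constant on every class;
\item for every $\mu$, any two elements of $\{\mu\}\cup\{\nu:q_{\mu\nu}>0\}$ with the same value of $\psi$ lie in the same class.
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:aut}
The name is borrowed from symbolic dynamics~\cite{LM95}. By 2), the class of $\eta_t$ changes only when $y_t$ jumps. By 2) and lumpability, the new class is determined by the old class and the new value of $y$. Hence a finite automaton, started in the class of $\eta_0$ and driven by $y$, tracks the class of $\eta_t$.

It suffices to test 2) on the coarsest lumpable partition satisfying 1), which is computable in polynomial time~\cite{DHS03}. If the level sets of $\psi$ are lumpable, then $y$ is resolving. The converse holds when all off-diagonal rates are positive. It fails for a cycle of four modes labelled $a,b,a,c$.
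\end{remark}

Let the chain be stationary, let $\varphi:\mathcal M\to[0,1]$, and for $0\le s\le t$ put
\[
m_{s,t}=\E\big(\varphi(\eta_t)\mid\mathcal F_s\vee\mathcal Y_t\big),\qquad
J(t)=\E\big(\varphi(\eta_t)-m_{0,t}\big)^2 .
\]
By the Markov property, $m_{s,t}$ is $m_{0,t-s}$ evaluated on the path shifted by $s$. Orthogonality of conditional expectations gives
\begin{equation}\label{eq:pyth}
\E(m_{s,t}-m_{0,t})^2=J(t)-J(t-s).
\end{equation}
In particular, $J$ is nondecreasing and has a limit $J(\infty)\le1$.

\begin{lemma}\label{lem:pred}
If $y$ is not resolving, there is a $\{0,1\}$-valued function $f$ of the values of $y$ at finitely many dyadic times such that $J(1)>0$ for $\varphi(\nu)=\E_\nu f$.
\end{lemma}

\begin{proof}
Suppose that $J(1)=0$ for each of these countably many $f$. Then $J(t)=0$ for $t\le1$. Let $\Pi_\mu$ be the law of $y$ under $\Pr_\mu$. It is determined by the numbers $\E_\mu f$. Group together the modes with equal laws. Property 1) is clear.

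Fix $t\le1$. The stationary distribution is positive, so under every $\Pr_\mu$ the class of $\eta_t$ is almost surely a function of $y|_{[0,t]}$. Thus $\Pi_{\eta_t}$ is the conditional law of $y_{t+\cdot}$ given $\mathcal Y_t$. The distribution of the class of $\eta_t$ is therefore determined by $\Pi_\mu$. Differentiating at $t=0$ shows that the partition is lumpable.

Let $\nu,\nu'$ be as in 2), and start the chain at $\mu$. If $\psi(\nu)=\psi(\mu)$, then both $\eta_1=\nu$ and $\eta_1=\nu'$ have positive probability on the event that $y$ is constant on $[0,1]$. Otherwise, a single jump $\mu\to\nu$ and a single jump $\mu\to\nu'$ produce the same local paths, with positive densities for the jump time. In both cases $\nu$ and $\nu'$ must lie in the same class. Hence $y$ is resolving.
\end{proof}

Call a system $\dot\chi=A(y_t)\chi+Bd$ with output $C\chi$ \emph{triangular} if every $A(\cdot)$ is lower triangular with diagonal entries at most $-1$. Such a system is exponentially stable, uniformly over all mode paths.

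A \emph{kernel} is a matrix function $k(\tau,y)$ of $\tau>0$ and a local mode path, measurable for the $\sigma$-field $\Sigma$ generated by $\tau$ and the events $\{s<\tau,\ y_s=a\}$. Put
\[
\|k\|_*^2=\sum_\mu\E_\mu\int_0^\infty e^{\tau}|k(\tau,y)|^2d\tau,\qquad
(\mathcal K_kd)(t)=\int_0^tk(t-s,y_{s+\cdot})\,d(s)\,ds .
\]
The next lemma is a mean square form of the bilinear approximation idea of Fliess and Sussmann, see~\cite{Su76}.

\begin{lemma}\label{lem:real}
If $\|k\|_*<\infty$ and $\rho>0$, there is a triangular system whose zero-state operator $\mathcal K$ satisfies $\|(\mathcal K-\mathcal K_k)d\|_t\le\rho\|d\|_t$ for all inputs $d$, all $t$ and all initial mode distributions.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives
\[
|(\mathcal K_kd)(t)|^2\le\int_0^te^{t-s}|k(t-s,y_{s+\cdot})|^2|d(s)|^2ds .
\]
Integrating in $t$ and conditioning on $\mathcal F_s$ yields $\|\mathcal K_kd\|_t\le\|k\|_*\|d\|_t$. It is therefore enough to approximate each entry of $k$ in $\|\cdot\|_*$.

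Consider the scalar functions $C\Phi(\tau,y)B$, where $\partial_\tau\Phi=A(y_\tau)\Phi$, $\Phi(0,y)=I$, and $A(\cdot)$ is lower triangular with nonpositive diagonal. Direct sums and Kronecker sums show that they form an algebra. It contains the bounded functions
\[
1,\qquad e^{-\tau},\qquad \int_0^\tau e^{-ms}\ind\{y_s=a\}\,ds\quad(m=1,2,\ldots),
\]
the last being realized by $\dot\chi_1=-m\chi_1$, $\dot\chi_2=\ind\{y_\tau=a\}\chi_1$.

These functions generate $\Sigma$. Indeed, the exponentials $e^{-ms}$ span a dense subspace of $L_1(0,\infty)$, so the functions determine the integrals of $\ind\{s<\tau,\ y_s=a\}$ over all intervals. Right-continuity then recovers the integrand. By the monotone class theorem, polynomials in these functions are dense in $L_2$ of the finite measure $e^{-\tau}d\tau\otimes\sum_\mu\Pr_\mu$ on $\Sigma$.

Approximate an entry of $e^\tau k$ by such a polynomial $p$. Then $e^{-\tau}p$ approximates that entry of $k$ in $\|\cdot\|_*$. Replacing $A$ by $A-I$ shows that $e^{-\tau}p$ is the kernel of a triangular system.
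\end{proof}

\section{Problem Statement}

There are $N\ge2$ subsystems with local modes $\eta_{i,t}=\psi_i(\eta_t)$, and the map $(\psi_1,\ldots,\psi_N)$ is injective. As in~\cite{ZX13}, the $i$-th subsystem of the system $\mathcal S$ is
\begin{equation}\label{eq:sys}
\mathcal S_i:\ \left\{
\begin{aligned}
\dot x_i&=A_ix_i+B_iu_i+E_ir_i+F_i\xi_i+G_iw_i,\\
z_i&=C_ix_i+D_iu_i,\qquad \zeta_i=H_ix_i .
\end{aligned}\right.
\end{equation}
All matrices are functions of $\eta_{i,t}$, and $D_i^T[C_i\ \ D_i]=[0\ \ R_i]$ with $R_i>0$. The local uncertainty $\xi_i$, the interconnection $r_i$ and the disturbance $w_i$ form the input $d_i=(\xi_i,r_i,w_i)$. Signals without an index are stacked over $i$. Given positive definite matrices $\bar S_i,\tilde S_i$, a trajectory satisfies the IQCs if, along some sequence $t_l\to\infty$ and for all $i$,
\begin{equation}\label{eq:iqc}
\|\xi_i\|_{t_l}^2\le\|\zeta_i\|_{t_l}^2+x_{i0}^T\bar S_ix_{i0},\qquad
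\|r_i\|_{t_l}^2\le\sum_{j\ne i}\|\zeta_j\|_{t_l}^2+x_{i0}^T\tilde S_ix_{i0}.
\end{equation}

\begin{definition}
A controller is a measurable causal map that assigns a locally square integrable $u$ to $x_0$, a global mode path and a locally square integrable $d$, and gives $\|u\|_t<\infty$ for every input and every finite $t$. It is local if each $u_i$ depends only on $x_{i0}$, $\eta_0$ and the paths of $\eta_i$ and $d_i$. A local controller is linear if each $u_i$ is linear in $(x_{i0},d_i)$ for every $\eta_0$ and every local mode path.
\end{definition}

Every well-posed feedback from the histories of $x_i$ and $\eta_i$ defines a local controller, because \eqref{eq:sys} involves no other mode. Linear local controllers thus include dynamic, time-varying and infinite-dimensional ones with arbitrary dependence on the local mode history. Access to $d_i$ only strengthens our lower bounds. The controllers that we construct are state feedbacks.

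\begin{definition}
A controller has level $\gamma$ if there is $c$ such that
\begin{equation}\label{eq:level}
\|z\|^2\le\gamma^2\|w\|^2+c|x_0|^2,\qquad \|x\|^2\le c\,(\|w\|^2+|x_0|^2)
\end{equation}
for all $x_0,\eta_0$ and all inputs with $\|w\|<\infty$ for which \eqref{eq:iqc} holds. The infimal levels of all controllers, of local controllers and of linear local controllers are denoted by $\gamma_{\rm all}\le\gamma_{\rm loc}\le\gamma_{\rm lin}$, with $\inf\emptyset=\infty$.
\end{definition}

Under \eqref{eq:iqc} and \eqref{eq:level}, both $x$ and $\dot x$ are square integrable, so $\E|x(t)|^2\to0$. A finite level therefore includes robust mean square stability. The problem is to decide, from $Q$ and $\psi_1,\ldots,\psi_N$, whether $\gamma_{\rm lin}=\gamma_{\rm loc}$ for every system $\mathcal S$, and how much is lost otherwise.

\begin{remark}
In~\cite{ZX13} the disturbance $w$ is deterministic, $\xi_i$ is a causal function of $(\zeta_i,\eta_i)$, and $r_i$ is a causal function of $\eta_i$ and $(\zeta_j)_{j\ne i}$. Here all inputs may be adapted to the global mode. Parts (a) and (b) of Theorem~\ref{thm:main}, and Theorem~\ref{thm:ex}, use this larger class. Part (c) of Theorem~\ref{thm:main} holds for either class.
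\end{remark}

\section{The Main Results}

We begin with a necessary condition that holds for every chain. For positive numbers $\gamma,\tau_i,\theta_i$ and a family $P=(P(\mu))_{\mu\in\mathcal M}$ of symmetric matrices, let
\begin{align*}
\mathcal R_i(P)(\mu)={}&A_i^TP(\mu)+P(\mu)A_i+\sum_\nu q_{\mu\nu}P(\nu)+C_i^TC_i+\Big(\tau_i+\sum_{j\ne i}\theta_j\Big)H_i^TH_i\\
&+P(\mu)\big(\tau_i^{-1}F_iF_i^T+\theta_i^{-1}E_iE_i^T+\gamma^{-2}G_iG_i^T-B_iR_i^{-1}B_i^T\big)P(\mu),
\end{align*}
where the system matrices are evaluated at $\psi_i(\mu)$. Scaled Riccati conditions of this type appear in~\cite{SP95,UP05}. Their necessity is usually derived from the S-procedure for shift-invariant systems~\cite{MT93}. Our controllers need not be shift-invariant, so we obtain the multipliers from Blackwell's approachability argument~\cite{Bl56} instead.

\begin{lemma}\label{lem:ric}
Suppose that some controller has level $\gamma_0<\gamma$. Then there are $\tau_i,\theta_i,\varepsilon>0$ such that, for every $i$, the solution of
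\begin{equation}\label{eq:flow}
\frac{dP_i}{dT}=\mathcal R_i(P_i)+\varepsilon I,\qquad P_i|_{T=0}=0,
\end{equation}
exists for all $T\ge0$ and converges to a positive definite equilibrium.
\end{lemma}

\begin{proof}
Introduce the quadratic forms $\mathcal E=|x|^2+|u|^2+|d|^2$ and
\[
s_0=|z|^2-\gamma^2|w|^2,\qquad s_i=|\zeta_i|^2-|\xi_i|^2,\qquad s_{N+i}=\sum_{j\ne i}|\zeta_j|^2-|r_i|^2 .
\]
There is $c_1$ such that $-c_1|d|^2\le s_j\le c_1\mathcal E$ for $0\le j\le2N$. Fix $\eta_0$ and an $x_0$ with all $x_{i0}\ne0$. Let $\beta>0$ be the smallest of the constant terms in \eqref{eq:iqc}.

\emph{Step 1: choice of multipliers.}
There is $c_0>0$ such that, for every input and every $t$,
\begin{equation}\label{eq:apriori}
\E\int_0^ts_j\ge-\beta\ \text{ for all }j\quad\Longrightarrow\quad\E\int_0^t\mathcal E\le c_0 .
\end{equation}
To see this, set $d=0$ after $t$. Then \eqref{eq:iqc} holds, and $\gamma^2\|w\|^2-\beta\le\|z\|^2\le\gamma_0^2\|w\|^2+c|x_0|^2$. This bounds $w$. The bounds on $x,u,\xi,r$ follow from \eqref{eq:level}, $R_i>0$ and \eqref{eq:iqc}.

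Put $\alpha=\beta/(4c_0)$ and $\tilde s_j=s_j+\alpha\mathcal E$. We claim that for small $\delta>0$ there are $t_0\ge1$, an input on $[0,t_0]$ and a probability vector $\lambda$ with the following property. With $\tilde s=\sum_j\lambda_j\tilde s_j$, every continuation of the input to a finite interval $[t_0,t_1]$ satisfies
\begin{equation}\label{eq:stuck}
\E\int_{t_0}^{t_1}|d|^2=\delta\quad\Longrightarrow\quad\E\int_{t_0}^{t_1}\tilde s<0 .
\end{equation}

Suppose not. Start with $d=0$ on $[0,1]$ and extend the input repeatedly. Let $g^n$ be the vector of the expected integrals of the $\tilde s_j$ after $n$ extensions, and let $g^n_-=\max(-g^n,0)$. Then $g^0_-=0$. Choose $\lambda$ proportional to $g^n_-$, or arbitrarily if $g^n_-=0$. Choose an extension of input energy $\delta$ whose increment $\Delta=g^{n+1}-g^n$ satisfies $\lambda^T\Delta\ge0$.

If the expected integral of $\mathcal E$ over this extension is at least $c_1\delta/\alpha$, then $\Delta\ge0$ and $|g^{n+1}_-|\le|g^n_-|$. Otherwise $|\Delta|\le c_2\delta$, with $c_2$ independent of $\delta$, and
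\[
|g^{n+1}_-|^2\le|g^n_--\Delta|^2\le|g^n_-|^2+c_2^2\delta^2 .
\]
Take $\delta$ so small that $c_2\sqrt{c_0\delta}\le\beta/4$ and $c_1\delta\le\beta/2$.

We show by induction that $\E\int\mathcal E\le c_0$ after every extension. For $n=0$ this follows from \eqref{eq:apriori}. If it holds for $n$, then $n\delta\le c_0$, so $|g^n_-|\le\beta/4$ and $\E\int s_j\ge-\beta/4-\alpha c_0=-\beta/2$. The next extension lowers these integrals by at most $c_1\delta$, so \eqref{eq:apriori} applies again. Thus $n\delta\le c_0$ for all $n$, which is impossible. The claim follows.

\emph{Step 2: continuations of arbitrary energy.}
Let $\Omega_\mu$ be the event that $\eta_{t_0}=\mu$ and the chain has jumped before $t_0$. It has positive probability. Every continuation satisfies
\begin{equation}\label{eq:bias}
\E\Big(\ind_{\Omega_\mu}\int_{t_0}^{t_1}\tilde s\Big)\le c_1\delta .
\end{equation}
Indeed, the first jump time has a density. We can use it to split $\Omega_\mu$ into finitely many events of $\mathcal F_{t_0}$, each carrying expected input energy $\delta$ on $[t_0,t_1]$, except for one that carries less. Apply the continuation on one of these events and zero input elsewhere. The trajectory on that event is unchanged, and $\tilde s\ge0$ off it. By \eqref{eq:stuck}, each event of energy $\delta$ contributes a negative amount to \eqref{eq:bias}. For the remaining event, supply the missing energy on $[t_1,t_1+1]$. Since $\tilde s\ge-c_1|d|^2$, this event contributes at most $c_1\delta$.

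\emph{Step 3: the Riccati equations.}
Put $\hat\lambda_j=\lambda_j+\alpha/(2(2N+1)c_1)$ and
\[
\tau_i=\hat\lambda_i/\hat\lambda_0,\qquad\theta_i=\hat\lambda_{N+i}/\hat\lambda_0,\qquad\varepsilon=\alpha/(4\hat\lambda_0).
\]
Then the form
\begin{equation}\label{eq:ell}
\ell=s_0+\sum_i(\tau_is_i+\theta_is_{N+i})+\varepsilon|x|^2
\end{equation}
satisfies $\ell+\varepsilon\mathcal E\le\tilde s/\hat\lambda_0$.

The zero input satisfies \eqref{eq:iqc}. Hence, for each initial mode and each coordinate vector as initial state, the controller supplies an adapted square integrable solution $(x,u)$ of \eqref{eq:sys} with $d=0$. Given a unit vector $v$, shift these solutions to $t_0$ and combine them linearly into a solution $(x^\circ,u^\circ)$ with $x^\circ(t_0)=v-x(t_0)$. Its expected energy is bounded independently of $v$.

For any continuation, $(\bar x,\bar u,d)=(x+x^\circ,u+u^\circ,d)$ solves \eqref{eq:sys} with $\bar x(t_0)=v$. Let $\bar\ell,\bar{\mathcal E}$ denote the forms evaluated on this solution. Young's inequality gives
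\[
\bar\ell+\tfrac\varepsilon2\bar{\mathcal E}\le\ell+\varepsilon\mathcal E+c(|x^\circ|^2+|u^\circ|^2).
\]
By \eqref{eq:bias}, there is $c_3$, independent of $T$, $v$ and the continuation, such that
\begin{equation}\label{eq:bar}
\E\Big(\ind_{\Omega_\mu}\int_{t_0}^{t_0+T}\big(\bar\ell+\tfrac\varepsilon2\bar{\mathcal E}\big)\Big)\le c_3 .
\end{equation}

Suppose that the solutions of \eqref{eq:flow} exist on $[0,T]$, and put $P=\diag(P_i)$. Apply Dynkin's formula to $\bar x^TP(t_0+T-t,\eta_t)\bar x$ and complete the squares. This gives
\[
\Pr(\Omega_\mu)\,v^TP(T,\mu)v\le\E\Big(\ind_{\Omega_\mu}\int_{t_0}^{t_0+T}\big(\bar\ell+(d-\Theta\bar x)^T\Gamma(d-\Theta\bar x)\big)\Big),
\]
where $\Gamma$ and $\Theta$ are block diagonal, with blocks
\[
\Gamma_i=\diag(\tau_iI,\theta_iI,\gamma^2I),\qquad
\Theta_i(t)=\Gamma_i^{-1}[F_i\ E_i\ G_i]^TP_i(t_0+T-t,\eta_t).
\]
Choose $d(t)=\Theta(t)\bar x(\max(t-h,t_0))$. This defines an input successively on intervals of length $h$. Since $\Theta$ is bounded and $|\dot{\bar x}|^2\le c\bar{\mathcal E}$, the integral of the last quadratic term is at most $c_Th^2\int\bar{\mathcal E}$. For small $h$, \eqref{eq:bar} yields $P(T,\mu)\le c_3I/\Pr(\Omega_\mu)$.

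Finally, $dP_i/dT$ is positive definite at $T=0$. It solves a linear coupled Lyapunov equation, which preserves positive semidefiniteness. Thus $P_i$ is nondecreasing and uniformly bounded, and the assertion follows.
\end{proof}

The advantage of nonlinear control comes from the following finite problem.

\begin{lemma}\label{lem:game}
Let $L\ge2$ be an integer, $K=L^4$ and $g_k=e^{\ii\pi k/L}$. There are real Borel functions $u_k=\kappa_k(w_1,\ldots,w_k,e_1,\ldots,e_{k-1})$ with $|u_k|\le L|w_k|$ such that, for all $w\in\mathbb R^K$ and $e\in[-1,1]^K$,
\[
\Big|K^{-1/2}\sum_{k=1}^Ke_kg_k(w_k+\ii u_k)\Big|\le3L^{-1/2}|w| .
\]
\end{lemma}

\begin{proof}
Divide the indices into $L^3$ consecutive blocks of length $L$. Let $X_j$ be the sum over the first $j$ blocks, without the factor $K^{-1/2}$. Let $W_j$ be the norm of $w$ on the next block. On that block, take $u_k=0$ if $X_j=0$. Otherwise put $\vartheta_k=\arg(\overline{X_j}g_k)$. Take $u_k=w_k\cot\vartheta_k$ if $|\sin\vartheta_k|\ge1/L$, and $u_k=0$ if not.

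The angles are equally spaced modulo $\pi$, and $1/L\le\sin(\pi/(2L))$. Hence the second case occurs at most once in the block. In the first case, $\re(\overline{X_j}g_k(w_k+\ii u_k))=0$. In all cases $|w_k+\ii u_k|\le L|w_k|$. Therefore
\[
|X_{j+1}|^2\le|X_j|^2+2|X_j|W_j+L^3W_j^2 .
\]
For $X_*=\max_j|X_j|$, summation gives $X_*^2\le2X_*L^{3/2}|w|+L^3|w|^2$. Thus $X_*\le3L^{3/2}|w|$.
\end{proof}

We now embed this problem in a subsystem driven by an arbitrary non-resolving local mode. The numbers $e_k$ will be errors in predicting the local mode from its own past. A plant cannot compute them directly, because its response to an input depends only on the modes that occur after that input. We overcome this by providing a separate input channel for every possible sampled past.

\begin{lemma}\label{lem:plant}
Let $y$ be a non-resolving local mode, and let $\varepsilon>0$. There is a triangular system $\dot x=A(y_t)x+Bu+Gw$, $\zeta=Hx$, with the following properties.
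\begin{enumerate}
\item[(i)] A well-posed time-invariant feedback, which uses finitely many present and delayed samples of $x$ and $y$, gives
\[
\|\zeta\|_t\le\varepsilon\|w\|_t+c|x_0|,\qquad\|x\|_t+\|u\|_t\le c(\|w\|_t+|x_0|)
\]
for all $t,x_0,\eta_0$ and all inputs $w$.
\item[(ii)] There are $T<\infty$, a mode $\nu_*$ and two inputs $w^1,w^2$ supported on $[0,T]$, with $\int|w^m|^2\le1$ on every path, such that the following holds. For every measurable causal map $u=\kappa(y,w)$ that is linear in $w$, the zero-state responses satisfy
\[
\E_{\nu_*}\int_0^T\big(|\zeta^1|^2+|\zeta^2|^2\big)\ge\varepsilon^{-2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take $f,\varphi,J$ from Lemma~\ref{lem:pred} and $K,g_k,\kappa_k$ from Lemma~\ref{lem:game}. Put $\rho=L^{-3/2}$, with $L$ so large that $12\rho\le J(1)$. We prove (i) with the constant $7L^{-1/2}$ and (ii) with the constant $J(1)^2/128$. The latter does not depend on $L$, so the lemma follows by taking $L$ large and rescaling $H$. Expectations in Step 1, in \eqref{eq:test} and in Step 4 refer to the stationary chain.

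\emph{Step 1: prediction errors.}
Choose an integer $l\ge2$ such that $f$ uses only times in $[0,l)$ and $J(\infty)-J(l-1)\le\rho^2/4$. Put $t_k=kl$. Take a uniform dyadic grid containing the times used by $f$. Let $Y_k$ be the string of values of $y$ at the grid points in $[t_{k-1},t_k)$, and put $\mathsf h_k=(\eta_0,Y_1,\ldots,Y_k)$.

A \emph{label of length $k$} is any tuple $h=(h^0,\ldots,h^k)$ of this format, whether or not the chain can produce it. Write $h|j=(h^0,\ldots,h^j)$. Choose a function $p$ from labels to $[0,1]$ with $p(\mathsf h_k)=\E(\varphi(\eta_{t_k})\mid\mathsf h_k)$. Regard $f$ as a function of one string, and for labels of length greater than $k$ define
\[
e_k(h)=f(h^{k+1})-p(h|k)\in[-1,1].
\]
Write $e_k=e_k(\mathsf h_{k+1})$ and $a_k=\E(e_k\mid\mathcal F_{t_k})=\varphi(\eta_{t_k})-p(\mathsf h_k)$.

As the grid is refined, $p(\mathsf h_k)\to m_{0,t_k}$ in mean square. This follows from martingale convergence, since there is almost surely no jump at $t_k$. Fix a grid for which the root mean square errors are at most $\rho/2$ for $k\le K$. By \eqref{eq:pyth}, for $1\le k\le K$,
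\begin{equation}\label{eq:signs}
\E(e_ka_k)=\E a_k^2\ge J(1),\qquad
\E\big|\E(e_k\mid\mathcal F_{t_{k-1}+1}\vee\mathcal Y_{t_k})\big|^2\le\rho^2 .
\end{equation}

\emph{Step 2: a plant with delays.}
Introduce real input channels $w_h,u_h$ for all labels of lengths $1,\ldots,K$. Introduce a complex output $Z_h$ for every label of length $K+1$. A superscript $\tau$ means evaluation on the mode path shifted by $\tau$. At negative times, let the inputs vanish and give $y$ any fixed value. Define $Z=\mathcal Z(w,u)$ by
\begin{equation}\label{eq:ideal}
Z_h(\tau+t_{K+1})=K^{-1/2}\sum_{k=1}^K\ind\{Y_j^\tau=h^j,\ k<j\le K+1\}\,e_k(h)\,g_k\,(w_{h|k}+\ii u_{h|k})(\tau+t_k).
\end{equation}
For fixed $\tau$, a channel $h'$ of length $k$ enters exactly one output, namely the one labelled $(h',Y_{k+1}^\tau,\ldots,Y_{K+1}^\tau)$. Its coefficient depends only on samples of $y$ in $[\tau+t_k,\tau+t_{K+1})$. The Cauchy--Schwarz inequality and causality give
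\begin{equation}\label{eq:contr}
\|\mathcal Z(w,u)\|_t\le\|w\|_t+\|u\|_t .
\end{equation}

For a label $h$ of length $k$, define a causal time-invariant control law by
\begin{equation}\label{eq:law}
\begin{aligned}
u_h(\tau+t_k)&=\kappa_k\big(\tilde w_1,\ldots,\tilde w_k,e_1(h),\ldots,e_{k-1}(h)\big),\\
\tilde w_j&=\ind\{Y_m^\tau=h^m,\ j<m\le k\}\,w_{h|j}(\tau+t_j).
\end{aligned}
\end{equation}
Fix $\tau$ and an output label $h$. The indicators in \eqref{eq:ideal} either all vanish, or equal $\ind\{k\ge k_0\}$ for some $k_0$. In the second case, for every $k\ge k_0$, the law for channel $h|k$ uses the same sequence $\tilde w_j=\ind\{j\ge k_0\}w_{h|j}(\tau+t_j)$. Hence $Z_h$ is the sum in Lemma~\ref{lem:game} for this sequence. Square the bound of that lemma, sum over $h$ and integrate over $\tau$. Under \eqref{eq:law} we obtain
\begin{equation}\label{eq:nl}
\|\mathcal Z(w,u)\|_t\le3L^{-1/2}\|w\|_t,\qquad\|u\|_t\le L\|w\|_t .
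\end{equation}

\emph{Step 3: a finite-dimensional plant, and proof of (i).}
Put $T=t_{K+1}+1$. For $0\le\tau\le1$, let $\phi(\tau+t_{K+1})$ be the coordinate vector of the output label $\mathsf h_{K+1}^\tau$. Let $\phi=0$ at other times, so that $\|\phi\|=1$.

Let $\Lambda_\lambda$ be the filter with transfer function $\lambda/(s+\lambda)$. It is a contraction on $L_2[0,\infty)$, and its adjoint tends strongly to the identity as $\lambda\to\infty$. By dominated convergence we can fix $\lambda\ge1$ with
\begin{equation}\label{eq:test}
\|\Lambda_\lambda^*\phi-\phi\|\le\rho .
\end{equation}
By Step 2, $\Lambda_\lambda\mathcal Z$ has a kernel of size $O(e^{-\lambda\tau})$. Lemma~\ref{lem:real} gives a triangular system $(A_0(\cdot),B_0,C_0)$ whose operator $\mathcal K$ satisfies the first of the bounds
\begin{equation}\label{eq:approx}
\|(\mathcal K-\Lambda_\lambda\mathcal Z)d\|_t\le\rho\|d\|_t,\qquad
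\|\mathcal K(\Lambda_{\lambda'}-I)d\|_t\le\rho\|d\|_t .
\end{equation}
The second bound holds for large $\lambda'\ge1$. Indeed, let $\hat d=\Lambda_{\lambda'}d$, and let $\chi$ be the state driven by $\hat d-d=-\dot{\hat d}/\lambda'$. Then $\tilde\chi=\chi+B_0\hat d/\lambda'$ satisfies $\dot{\tilde\chi}=A_0\tilde\chi-A_0B_0\hat d/\lambda'$. Hence $\|\chi\|_t\le c\|d\|_t/\lambda'$.

The required plant has state $x=(\hat w,\hat u,\chi)$ and equations
\[
\dot{\hat w}=\lambda'(w-\hat w),\quad
\dot{\hat u}=\lambda'(u-\hat u),\quad
\dot\chi=A_0(y_t)\chi+B_0\begin{bmatrix}\hat w\\ \hat u\end{bmatrix},\quad
\zeta=\begin{bmatrix}C_0\chi\\ \rho\hat u\end{bmatrix}.
\]
Apply \eqref{eq:law} to the state component $\hat w$ in place of $w$. This feedback is well posed because $u$ does not affect $\hat w$. By \eqref{eq:nl} and \eqref{eq:approx},
\[
\|\zeta\|_t\le3L^{-1/2}\|\hat w\|_t+\rho\|\hat w\|_t+3\rho\|u\|_t+c|x_0|\le7L^{-1/2}\|w\|_t+c|x_0| .
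\]
The other bound in (i) follows from \eqref{eq:nl} and uniform exponential stability.

\emph{Step 4: proof of (ii).}
Define a pulse $w^{(k)}$ as follows. At time $\tau+t_k$, $0\le\tau\le1$, it has the value $K^{-1/2}a_k^\tau$ in channel $\mathsf h_k^\tau$. All its other values are zero. It is an input, and its whole path is $\mathcal F_{t_k+1}$-measurable. Put
\[
w^1=\sum_{k=1}^K(\re g_k)w^{(k)},\qquad w^2=\sum_{k=1}^K(\im g_k)w^{(k)} .
\]
Both have energy at most one on every path.

Consider a linear causal map, which may for now also depend on $\eta_0$. Denote its responses by $\hat u^m,\chi^m,\zeta^m$. We may assume that $\|\zeta^m\|_T<\infty$. Put $Z^m=\mathcal Z(w^m,\hat u^m)$. In the output channel $\mathsf h_{K+1}^\tau$, at time $\tau+t_{K+1}$, formula \eqref{eq:ideal} gives
\begin{equation}\label{eq:pair}
\re Z^1+\im Z^2=K^{-1}\sum_ke_k^\tau a_k^\tau+K^{-1/2}\sum_ke_k^\tau U_k(\tau),
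\end{equation}
where $U_k(\tau)$ is the value of $(\re g_k)\hat u^2-(\im g_k)\hat u^1$ in channel $\mathsf h_k^\tau$ at time $\tau+t_k$. By linearity, this signal is the response to
\[
(\re g_k)w^2-(\im g_k)w^1=\sum_j\im(\overline{g_k}g_j)\,w^{(j)} .
\]
The $k$-th pulse is absent from this sum, and the later pulses have not begun at time $\tau+t_k$. Hence $U_k(\tau)$ is measurable for $\mathcal F_{\tau+t_{k-1}+1}\vee\mathcal Y_{\tau+t_k}$. The Markov property, stationarity and \eqref{eq:signs} give $|\E(e_k^\tau U_k(\tau))|\le\rho(\E U_k(\tau)^2)^{1/2}$.

Write $\langle Z,\phi\rangle=\E\int\phi^TZ$. Integrating the expectation of \eqref{eq:pair} over $\tau\in[0,1]$ yields
\[
|\langle Z^1,\phi\rangle|+|\langle Z^2,\phi\rangle|\ge J(1)-\rho\big(\|\hat u^1\|_T+\|\hat u^2\|_T\big).
\]
On the other hand, $\Lambda_\lambda^*\phi$ is supported on $[0,T]$, so \eqref{eq:contr}, \eqref{eq:test} and \eqref{eq:approx} give
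\[
|\langle Z^m,\phi\rangle|\le\|\Lambda_\lambda Z^m\|_T+\rho\|Z^m\|_T\le\|C_0\chi^m\|_T+2\rho\|\hat u^m\|_T+3\rho .
\]
Consequently $J(1)\le4(\|\zeta^1\|_T+\|\zeta^2\|_T)+6\rho$, and
\[
\|\zeta^1\|_T^2+\|\zeta^2\|_T^2\ge J(1)^2/128 .
\]
Some initial mode $\nu_*$ satisfies this bound for all linear maps at once. Otherwise we could select a violating map for each value of $\eta_0$, and the combined map would contradict the stationary bound.
\end{proof}

We can now prove the dichotomy.

\begin{theorem}\label{thm:main}
Fix an irreducible rate matrix $Q$ and the maps $\psi_1,\ldots,\psi_N$, where $M,N\ge2$.
\begin{enumerate}
\item[(a)] If every local mode is resolving, then $\gamma_{\rm lin}=\gamma_{\rm loc}=\gamma_{\rm all}$ for every system $\mathcal S$. Every larger level is achieved by a linear local state feedback whose $i$-th gain is selected by a finite automaton, initialized from $\eta_0$ and driven by $\eta_i$.
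\item[(b)] If some local mode is not resolving, then for every $\varepsilon\in(0,1]$ there is a system with all $E_i=0$ and $F_i=0$ for which $\gamma_{\rm loc}\le\varepsilon$ and $1\le\gamma_{\rm lin}<\infty$.
\item[(c)] If some local mode is not resolving, then for every $\varepsilon\in(0,1]$ there is a system with $\gamma_{\rm loc}<\infty=\gamma_{\rm lin}$. More precisely, for every linear local controller and every $\eta_0$, there are $x_0$ and interconnection inputs that satisfy
\begin{equation}\label{eq:path}
\int_0^t|r_i|^2\le\varepsilon^2\int_0^t\sum_{j\ne i}|\zeta_j|^2\qquad\text{for all $i$ and $t$, almost surely,}
\end{equation}
and give $\sup_t\E|x(t)|^2=\infty$ with $w=0$ and $\xi=0$. Each $r_i$ is a causal function of $\eta_i$ and $(\zeta_j)_{j\ne i}$.
\end{enumerate}
In (b) and (c), the isolated subsystems are exponentially stable under arbitrary switching. The bounds on $\gamma_{\rm loc}$ are achieved by time-invariant local state feedback with finite delays that does not use $\eta_0$.
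\end{theorem}

\begin{proof}
The three parts are proved in three steps.

\emph{Step 1.}
Let $\gamma>\gamma_{\rm all}$, and take the equilibria $P_i$ from Lemma~\ref{lem:ric}. Consider the partition for $\psi_i$ in Definition~\ref{def:res}. By lumpability and property 1), the flow \eqref{eq:flow} preserves the families that are constant on its classes. Hence the gain in
\[
u_i=-R_i^{-1}B_i^TP_i(\eta_t)x_i
\]
depends only on the class of $\eta_t$. By Remark~\ref{rem:aut}, this is a linear local controller of the stated form. Completing the square gives $\E\int_0^t\ell\le\sum_ix_{i0}^TP_i(\eta_0)x_{i0}$ for the form \eqref{eq:ell}. Use \eqref{eq:iqc} at $t=t_l$ and let $t_l\to\infty$. We obtain $\|z\|^2+\varepsilon\|x\|^2\le\gamma^2\|w\|^2+c|x_0|^2$, which proves (a).

\emph{Step 2.}
Number the subsystems so that the first local mode is not resolving. Let $\mathcal S_1$ be the plant of Lemma~\ref{lem:plant} with parameter $\varepsilon_0=\varepsilon/3$. Put $z_1=(\zeta_1,\beta u_1)$. For $j\ge2$, take $\dot x_j=-x_j$, $z_j=u_j$ and $\zeta_j=0$. For small $\beta>0$, the feedback in (i), together with $u_j=0$, gives $\|z\|\le2\varepsilon_0\|w\|+c|x_0|$. It therefore has level $\varepsilon$. By (ii), any level $\gamma$ of a linear local controller satisfies $2\gamma^2\ge\varepsilon_0^{-2}$. The zero controller has a finite level. This proves (b).

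\emph{Step 3.}
Let $\mathcal S_1$ be the plant of Lemma~\ref{lem:plant} with a parameter $\varepsilon_0\le1/(2N)$ to be fixed below. Take $E_1=G_1=G$. For $j\ge2$, take the scalar subsystem
\[
\dot x_j=-x_j+r_j+w_j,\qquad\zeta_j=H_j(\eta_{j,t})x_j,
\]
where $H_j$ is injective with values in $[1/(4N),1/(2N)]$. Put $F_i=0$ and $z_i=(\zeta_i,u_i)$ for all $i$.

The feedback in (i), with $u_j=0$ for $j\ge2$, gives $\|\zeta\|_t\le\|r+w\|_t/(2N)+c|x_0|$. The IQCs give $\|r\|_{t_l}\le\sqrt N\|\zeta\|_{t_l}+c|x_0|$. Hence $\|r\|\le\|w\|+c|x_0|$, and this feedback has a finite level.

Now fix a linear local controller and $\eta_0$. Take $x_{10}=0$ and $x_{j0}=1$ for $j\ge2$. Let $w=0$, $\xi=0$, and $r_j=0$ for $j\ge3$. Divide time into consecutive intervals $I_0,I_0',I_1,I_1',\ldots$ of alternating lengths $1$ and $T$. The input $r_2$ is active only on the $I_n$, and $r_1$ only on the $I_n'$. Define the random variables
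\[
b_0=1,\qquad b_{n+1}=\int_{I_n'}|\zeta_1|^2 .
\]
Put $r_2=0$ on $I_0$ and $r_2=\varepsilon\sqrt{b_n}$ on $I_n$ for $n\ge1$. Then $x_2>0$, and
\[
\int_{I_n}\zeta_2^2\ge\frac{\varepsilon^2b_n}{(16N)^2}.
\]
For $n=0$ this follows from $e^{-t}\ge1/4$ on $[0,1]$. For $n\ge1$ it follows from $1-e^{-t}\ge t/2$ on $[0,1]$.

Let $t_n'$ be the left endpoint of $I_n'$, and put $\alpha=\varepsilon^2/(16N)$. On $I_n'$, let $r_1$ be one of the four signals $\pm\alpha\sqrt{b_n}\,w^m$, $m=1,2$, started at $t_n'$ on the shifted mode path. Choose it $\mathcal F_{t_n'}$-measurably so as to maximize $\E(b_{n+1}\mid\mathcal F_{t_n'})$. Each pulse of $r_1$ or $r_2$ has at most $\varepsilon^2$ times the energy of the other subsystem's output on the preceding interval. Thus \eqref{eq:path} holds.

By linearity, $\zeta_1$ on $I_n'$ is the response to the earlier pulses plus the zero-state response to the new pulse. Given $\mathcal F_{t_n'}$, the latter is produced by a map of the kind considered in (ii). Averaging over the four choices removes the cross term. Therefore
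\[
\E(b_{n+1}\mid\mathcal F_{t_n'})\ge\tfrac12\alpha^2\varepsilon_0^{-2}\,b_n\,\ind\{\eta_{t_n'}=\nu_*\}.
\]
Let $p_*>0$ be the smallest entry of $e^Q$. Since $b_n$ is $\mathcal F_{t_n'-1}$-measurable, $\E b_{n+1}\ge\frac12p_*\alpha^2\varepsilon_0^{-2}\E b_n$. Fix $\varepsilon_0\le\alpha\sqrt{p_*}/2$, a choice that does not depend on the controller. Then $\E b_n\ge2^n$, so $\E|x_1(t)|^2$ is unbounded.

Finally, $r_2$ is a causal function of $\zeta_1$. For $j\ge2$, the state $x_j$ is continuous and positive, and $x_j(0)=1$. Hence $H_j(\eta_{j,t})$ equals $\zeta_j(0)$ times the product of the jump ratios of $\zeta_j$ up to time $t$. The first local mode and the signals $\zeta_2,\ldots,\zeta_N$ thus determine the global mode causally, and with it $r_1$. This proves (c).
\end{proof}

\begin{remark}
Suppose that some $\psi_i$ is neither constant nor injective. Among rate matrices with positive off-diagonal entries, case (a) then requires a nontrivial linear relation, so (b) and (c) hold for almost every such matrix. In the numerical example of~\cite{ZX13}, global modes $1$ and $2$ give the same mode of the first subsystem, and they leave it at rates $0.15$ and $1.9$. Parts (b) and (c) apply to that chain. By contrast, independent Markovian local modes fall under (a), and the controllers then need no knowledge of the other initial modes.
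\end{remark}

\section{Illustrative Example}

The plants of Lemma~\ref{lem:plant} have very large dimension, and their feedback is discontinuous and uses delays. For one particular chain we now remove all of these features.

Let the global mode be $(y,s)\in\{(0,1),(0,-1),(1,1),(-1,-1)\}$. The mode $(0,s)$ jumps to $(s,s)$ at rate $1$. The mode $(s,s)$ jumps to each of $(0,1)$ and $(0,-1)$ at rate $1/2$. The first subsystem has local mode $y$. The second has local mode $s$ and is trivial, as in Step 2 above. There is no uncertainty. While $y=0$, the hidden sign $s$ announces the next value of $y$.

The first subsystem has four real states, $p=p_1+\ii p_2$ and $b=b_1+\ii b_2$, and scalar real inputs $w,u$:
\begin{equation}\label{eq:ex}
\dot p=(-\omega^2+\ii\omega y^2)p+\omega^2yb,\qquad
\dot b=-b+(1-y^2)(w+\ii u),\qquad
z=(p,\sigma^{3/2}u).
\end{equation}
Consider the static feedback
\begin{equation}\label{eq:fb}
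u=-\frac{2b_1p_1p_2}{p_2^2+\sigma^2p_1^2+\sigma^4b_1^2},
\end{equation}
with $u=0$ at $(p,b_1)=0$. It is smooth elsewhere and homogeneous of degree one, so it is globally Lipschitz.

\begin{theorem}\label{thm:ex}
For every $\sigma\in(0,1]$ and all sufficiently small $\omega\in(0,1]$, the feedback \eqref{eq:fb} has level $3\sqrt\sigma$ for \eqref{eq:ex}, whereas $\gamma_{\rm lin}\ge1/9$.
\end{theorem}

\begin{proof}
Put $a=s(1-y^2)$. Then $ay=0$ and $a^2=1-y^2$. The generator of the chain acts by
\[
Qy=a-y,\qquad Qa=-a,\qquad Qy^2=a^2-y^2 .
\]

\emph{Step 1: the nonlinear feedback.}
Put
\[
D=p_2^2+\sigma^2p_1^2,\qquad g=\sigma^2p_1^3/D,\qquad m=\sigma|p|^4/D,
\]
with $g=m=0$ at $p=0$. Elementary estimates give
\begin{equation}\label{eq:elem}
g^2\le\sigma m,\qquad|u|\le|b_1|/\sigma,\qquad|p_2u+2(p_1-g)b_1|\le\sigma b_1^2 .
\end{equation}
For the last one, note that its left side equals $2|b_1p_1|(p_2^2/D)\,\sigma^4b_1^2/(D+\sigma^4b_1^2)$, and that $D+\sigma^4b_1^2\ge2\sigma^3|p_1b_1|$.

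The mean of $(\sin^2\vartheta+\sigma^2\cos^2\vartheta)^{-1}$ over a period is $1/\sigma$. Hence $m-|p|^2$ has mean zero on circles. It is therefore the angular derivative of a $C^1$ function $F(p)$ that is homogeneous of degree two. With $p\cdot b=p_1b_1+p_2b_2$, define
\[
V=\frac{|p|^2}{2\omega^2}+\frac y2\,p\cdot b+\frac a4(gb_1+p_2b_2)-\frac{y^2m}4-\frac{F}{4\omega}+4\sigma b_1^2+\sigma^3b_2^2 .
\]
This is a perturbed Lyapunov function in the spirit of~\cite{BP78}. For small $\omega$ we have $0\le V\le c|x|^2$, where $x=(p,b)$.

The function $g$ is Lipschitz, the gradients of $m$ and $F$ are $O(|p|)$, and $|\dot p|\le3\omega|x|$. Up to errors bounded by $c_\sigma\omega|x|^2$, where $c_\sigma$ depends only on $\sigma$, the drifts of the first five terms of $V$ are, in order,
\begin{gather*}
-|p|^2+y\,p\cdot b,\qquad
\tfrac12a\,p\cdot b-y\,p\cdot b,\qquad
-\tfrac12a(gb_1+p_2b_2)+\tfrac14a(gw+p_2u),\\
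-\tfrac14(a^2-y^2)m,\qquad-\tfrac14y^2(m-|p|^2).
\end{gather*}
Their sum is
\[
-\big(1-\tfrac14y^2\big)|p|^2+\tfrac14(agw-a^2m)+\tfrac14a\big(p_2u+2(p_1-g)b_1\big).
\]
By \eqref{eq:elem}, this is at most $-\frac34|p|^2+\frac\sigma{16}w^2+\frac\sigma4b_1^2$. The drift of the last two terms of $V$ is at most $4\sigma(w^2-b_1^2)+\sigma^3(u^2-b_2^2)$, and $\sigma^3u^2\le\sigma b_1^2$. If $c_\sigma\omega\le\sigma^3/8$, the total drift is therefore at most
\[
-\tfrac12|z|^2-\tfrac18\sigma^3|x|^2+\tfrac{65}{16}\sigma w^2 .
\]
Dynkin's formula gives \eqref{eq:level} with $\gamma^2=65\sigma/8<9\sigma$.

\emph{Step 2: linear controllers.}
Let a linear local controller have level $\gamma$. Start from zero state in mode $(1,1)$. Put $\phi_t=\exp(\ii\omega\int_0^ty^2)$, which is constant during each sojourn in $y=0$. For $\alpha>0$, write $[f]=\E\int_0^\infty e^{-\alpha t}\overline{\phi_t}f_t\,dt$. Dynkin's formula gives
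\[
(\alpha+\omega^2)[p]=\omega^2[yb],\quad
(2+\alpha+\ii\omega)[yb]=[ab],\quad
(2+\alpha)[ab]=[a(w+\ii u)].
\]
Thus $[p]=h_\alpha[a(w+\ii u)]$, where $|h_\alpha|\to1/(2|2+\ii\omega|)$ as $\alpha\to0$.

Apply separately the two real inputs defined by $w'+\ii w''=ae^{-\alpha t}\phi$, and mark the responses by the same primes. The total input energy $W^2=\E\int_0^\infty e^{-2\alpha t}a^2dt$ satisfies $4\alpha W^2\to1$. We have
\[
\re\big(h_\alpha^{-1}[p'+\ii p'']\big)=W^2-\E\int_0^\infty e^{-\alpha t}a_tU_t\,dt,\qquad
U=(\re\phi)u''-(\im\phi)u' .
\]

Consider a sojourn in $y=0$, on which $\phi=\phi_*$. By linearity, $U$ there is the response to $ae^{-\alpha t}\im(\overline{\phi_*}\phi_t)$. This input vanishes during the present sojourn. Its earlier values are determined by the past of $y$, since the sign of each completed sojourn has been revealed. Thus $\ind\{y_t=0\}U_t$ has a $\mathcal Y_t$-adapted version. Since $\E(a_t\mid\mathcal Y_t)=0$, the last integral vanishes. Consequently
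\[
|h_\alpha|W^2\le(2\alpha)^{-1/2}\big(\|p'\|+\|p''\|\big)\le\alpha^{-1/2}\gamma W .
\]
Letting $\alpha\to0$ gives $\gamma\ge1/(4|2+\ii\omega|)>1/9$.
\end{proof}

\section{Conclusions}

For inputs adapted to the global mode and a known initial mode, a finite test on the Markov chain decides whether linear local mode dependent controllers suffice for all plants. When every local mode is resolving, they match all causal centralized controllers. Otherwise there are plants on which they lose any prescribed factor in $H_\infty$ level, and plants that only nonlinear local controllers can robustly stabilize. The negative results concern suitably constructed plants. They do not measure the gap for a given plant, and a general design method for the nonlinear controllers is not addressed here.

\begin{thebibliography}{99}

\bibitem{UP05}
Ugrinovskii, V.A., Pota, H.R.: `Decentralized control of power systems via robust control of uncertain Markov jump parameter systems', \emph{Int. J. Control}, 2005, 78, (9), pp. 662--677

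\bibitem{LUO07}
Li, L., Ugrinovskii, V.A., Orsi, R.: `Decentralized robust control of uncertain Markov jump parameter systems via output feedback', \emph{Automatica}, 2007, 43, (11), pp. 1932--1944

\bibitem{XUP09}
Xiong, J., Ugrinovskii, V.A., Petersen, I.R.: `Local mode dependent decentralized stabilization of uncertain Markovian jump large-scale systems', \emph{IEEE Trans. Autom. Control}, 2009, 54, (11), pp. 2632--2637

\bibitem{Ma13}
Ma, S., Xiong, J., Ugrinovskii, V.A., Petersen, I.R.: `Robust decentralized stabilization of Markovian jump large-scale systems: a neighboring mode dependent control approach', arXiv:1306.5836, 2013

\bibitem{ZX13}
Zhuansun, G., Xiong, J.: `Local mode dependent decentralized $H_\infty$ control of uncertain Markovian jump large-scale systems', arXiv:1307.2381, 2013

\bibitem{KP86}
Khargonekar, P.P., Poolla, K.: `Uniformly optimal control of linear time-invariant plants: nonlinear time-varying controllers', \emph{Syst. Control Lett.}, 1986, 6, (5), pp. 303--308

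\bibitem{PB95}
Pan, Z., Ba\c{s}ar, T.: `$H^\infty$-control of Markovian jump systems and solutions to associated piecewise-deterministic differential games', in \emph{New Trends in Dynamic Games and Applications} (Birkh\"auser, 1995)

\bibitem{SP95}
Savkin, A.V., Petersen, I.R.: `Nonlinear versus linear control in the absolute stabilizability of uncertain systems with structured uncertainty', \emph{IEEE Trans. Autom. Control}, 1995, 40, (1), pp. 122--127

\bibitem{PUS00}
Petersen, I.R., Ugrinovskii, V.A., Savkin, A.V.: \emph{Robust Control Design Using $H^\infty$ Methods} (Springer, 2000)

\bibitem{Pe85}
Petersen, I.R.: `Quadratic stabilizability of uncertain linear systems: existence of a nonlinear stabilizing control does not imply existence of a linear stabilizing control', \emph{IEEE Trans. Autom. Control}, 1985, 30, (3), pp. 291--293

\bibitem{BM99}
Blanchini, F., Megretski, A.: `Robust state feedback control of LTV systems: nonlinear is better than linear', \emph{IEEE Trans. Autom. Control}, 1999, 44, (4), pp. 802--807

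\bibitem{St95}
Stoorvogel, A.A.: `Nonlinear $L_1$ optimal controllers for linear systems', \emph{IEEE Trans. Autom. Control}, 1995, 40, (4), pp. 694--696

\bibitem{dV02}
do Val, J.B.R., Geromel, J.C., Gon\c{c}alves, A.P.C.: `The $H_2$-control for jump linear systems: cluster observations of the Markov state', \emph{Automatica}, 2002, 38, (2), pp. 343--349

\bibitem{Og15}
Ogura, M., Cetinkaya, A., Hayakawa, T., Preciado, V.M.: `State feedback control of Markov jump linear systems with hidden-Markov mode observation', arXiv:1508.00232, 2015

\bibitem{Pe26}
Persiani, C.A.F., Padmanabhan, R., Ornik, M., Terra, M.H.: `Control of Markov jump linear systems with uncertain lumpable cluster observations', arXiv:2610.02573, 2026

\bibitem{Gu26}
Guo, Z.: `Necessary and sufficient conditions for adaptive stabilizability of continuous-time Markov jump linear stochastic systems', arXiv:2610.34197, 2026

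\bibitem{AM95}
Aumann, R.J., Maschler, M.: \emph{Repeated Games with Incomplete Information} (MIT Press, 1995)

\bibitem{LM95}
Lind, D., Marcus, B.: \emph{An Introduction to Symbolic Dynamics and Coding} (Cambridge University Press, 1995)

\bibitem{DHS03}
Derisavi, S., Hermanns, H., Sanders, W.H.: `Optimal state-space lumping in Markov chains', \emph{Inf. Process. Lett.}, 2003, 87, (6), pp. 309--315

\bibitem{Su76}
Sussmann, H.J.: `Semigroup representations, bilinear approximation of input-output maps, and generalized inputs', in \emph{Mathematical Systems Theory} (Springer, 1976)

\bibitem{MT93}
Megretski, A., Treil, S.: `Power distribution inequalities in optimization and robustness of uncertain systems', \emph{J. Math. Syst. Estim. Control}, 1993, 3, (3), pp. 301--319

\bibitem{Bl56}
Blackwell, D.: `An analog of the minimax theorem for vector payoffs', \emph{Pacific J. Math.}, 1956, 6, (1), pp. 1--8

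\bibitem{BP78}
Blankenship, G., Papanicolaou, G.C.: `Stability and control of stochastic systems with wide-band noise disturbances. I', \emph{SIAM J. Appl. Math.}, 1978, 34, (3), pp. 437--476

\end{thebibliography}
\end{document}
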